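# Induction Heads Learn from Pairs: Sharp Context-Length and Data Thresholds for Parent Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An induction head predicts a token by matching part of its history against earlier positions, and pretraining must discover which part. Chen, Sheen, Wang and Yang (2024) analyzed this selection with unlimited data and one feed-forward weight per candidate subset. We determine its cost when the window size $M$ is large, the data are finite, and the head has one weight per lag. Suppose windows are uniformly distributed and the task prior has leap $k$. We prove that a constant number of plain SGD steps on the cross-entropy loss select exactly the true parents once the context length $L$ and batch size $N$ satisfy
$$L\gg M^{(k-2)/2},\qquad NL^2\gg M^{k-1}.$$
Thus $M^{(k-1)/2+o(1)}$ examples suffice, the **square root** of the rate that leap complexity predicts for networks trained on one example at a time. The gain arises because the gradient noise of attention is set by the number of query–key *pairs*. For pure interactions such as modular addition, both thresholds are sharp in the following sense. Below the first, training collapses to the unigram predictor even with infinite data. Below the second, noise determines the direction of the initial updates for every choice of step sizes. The guarantee extends to $n$-gram Markov chains with uniform stationary law, with contexts polynomial in the largest lag.

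## 1 Introduction

Induction heads are a basic mechanism of in-context learning (Olsson et al., 2022). On an $n$-gram Markov chain, such a head finds earlier positions whose parent tokens agree with those of the current position, and averages the tokens seen there. The transition kernel is inferred from the prompt, while the location of the parents must be learned during pretraining.

Chen et al. (2024) proved that gradient flow builds a head of this kind from a copier, a selector and a classifier. Their selector is a feed-forward network (FFN) with one weight for every set of at most $D$ lags, and it picks the set with the largest modified $\chi^2$-mutual information. Their result leaves the cost of selection open. It uses the population loss, and its condition on the context length is exponential in the largest lag. The selected set need not be the parent set. Moreover, if the parents are informative only jointly, their argument needs $D\ge n$, so the FFN must list all $\binom Mn$ candidates.

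We ask three questions. (i) *Can a head find interacting parents without listing subsets?* (ii) *How much pretraining data does it need?* (iii) *Can many short prompts replace a few long ones?*

**Main Results.** We answer (i) affirmatively. With $M$ weights and a constant step size, SGD recovers the exact parent set for every prior (Theorem 3.2). The exponential in the softmax already contains all the interactions, provided the weights start near the scale $M^{-1/2}$.

For (ii), the relevant resource is the number of pairs $NL^2$, which must exceed $M^{k-1}$. For example, a noisy parity of three among $M$ bits is found from $M^{1+o(1)}$ examples. This gain depends on predicting many positions per prompt. With the last-token loss, the noise barrier persists up to $M^{k-1}$ examples (Theorem 3.5).

The answer to (iii) is negative. When $L\ll M^{(k-2)/2}$, the unigram predictor attracts gradient descent even with infinite data (Theorem 3.4). Long contexts are needed only to *learn* the head. Once trained, it is accurate on independent examples at a context length that does not depend on $M$.

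### 1.1 Related Works

**Induction Heads.** Nichani et al. (2024) and Edelman et al. (2024) analyze training when each token has one parent. Musat et al. (2025) relate the emergence time in a copying task to the context length. For higher orders, Ekbote et al. (2025) give constructions, Varre et al. (2025) show that sub-$n$-gram predictors are nearly stationary, and D'Angelo et al. (2026) show that soft heads interpolate $n$-gram estimators. The closest work is Chen et al. (2024), who identified the gradient with a $\chi^2$-information evaluated on two independent copies of a window. Our starting point is that the finite-sample version of this quantity is a nearly degenerate U-statistic.

**Learning Sparse Functions.** Abbe et al. (2023) introduced the leap and conjectured that online SGD on fully connected networks needs about $M^{k-1}$ examples. Joshi et al. (2024) characterized the leap for statistical queries, which is the version used here. Kou et al. (2024) attain $\tilde O(M^{k-1})$ examples for parities with $O(M)$ weights. Dandi et al. (2024) study learning in a few large steps.

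**Pairwise Objectives.** Our loss is a causal form of neighbourhood components analysis (Goldberger et al., 2004). Liu and Ruan (2020) showed that gradient ascent on a related $M$-parameter objective detects pure interactions of order $k$ from $M^{2(k-1)}\log M$ examples, under weaker assumptions on the irrelevant inputs. Our exponent is a quarter of theirs. Zhu et al. (2025) learn sparse functions by reweighting kernel machines. Damian et al. (2025) use a purpose-built U-statistic in a sample-optimal spectral method for Gaussian multi-index models. We show that ordinary training of attention produces a pairwise statistic with a similar advantage.

**Roadmap.** Section 2 gives the setup, Section 3 the results, and Section 4 a proof sketch. Complete proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Quotients and logarithms of vectors are entrywise, $\rho^S=\prod_{i\in S}\rho_i$, and $\partial_i=\partial/\partial\theta_i$. Positive constants $c,C$ may depend on the prior and on fixed exponents. They never depend on $M,L,N,g$ or on the location of the parents.

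## 2 Problem Setup: Parent Selection in a Long Window

### 2.1 Data

Fix a vocabulary $[d]$ with $d\ge2$, an integer $n$, and a prior $\mathcal P$ on kernels $\pi:[d]^n\to\Delta([d])$ whose entries are at least $\gamma>0$. The parent set $\mathtt{pa}\subseteq[M]$ has size $n$ and is shared by all prompts. We let $M\to\infty$.

An *example* $\xi=(X,x)\sim\mu^\pi$ consists of a uniform window $X\in[d]^M$ and a one-hot label $x\in\mathbb R^d$ drawn from $\pi(X):=\pi(X_{\mathtt{pa}})$. A *prompt* is a sequence $\xi_1,\dots,\xi_{2L}$ generated with a fresh $\pi\sim\mathcal P$.

**Assumption 2.1 (Dependence Range).** For some integer $1\le g\le L/2$, given $\pi$, each $\xi_l$ has law $\mu^\pi$ and is independent of $(\xi_j)_{j\le l-g}$.

We have three settings in mind.

- **Independent demonstrations** have $g=1$. The rates in the abstract refer to this case.
- **Sliding windows** over an i.i.d. uniform input stream have $g=M$.
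- **Symmetric $n$-gram chains** have $X_l=(x_{l-1},\dots,x_{l-M})$, largest parent lag $M$, and a uniform stationary law on windows, from which the chain starts. This is the symmetric case in §3.4 of Chen et al. (2024). Lemma B.5 shows that Assumption 2.1 holds with $g=O(M\log M)$, up to negligible total variation.

### 2.2 Model and Training

Let $b_{lj}\in\{0,1\}^M$ have entries $b_{lj,i}=\mathbb 1\{X_{l,i}=X_{j,i}\}$. The head has weights $\theta\in\mathbb R^M$ and outputs
$$\hat y_l=\sum_{j\le l-g}\sigma_{lj}\,x_j,\qquad \sigma_{lj}=\frac{\exp\langle\theta,b_{lj}\rangle}{\sum_{j'\le l-g}\exp\langle\theta,b_{lj'}\rangle}.$$
For $g=1$ the mask is the usual causal one. The scores are those of Chen et al. (2024) with an exact copier and FFN degree $D=1$, where $\theta_i=ac_{\{i\}}^2/C_D$ in their notation. We train $\theta$ directly and freeze the copier. Their initialization already places weight $1-O(1/M)$ on each head's own lag.

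With $\varepsilon=L^{-1/2}$, the loss of a prompt is
$$\ell(\theta)=\frac1L\sum_{l=L+1}^{2L}\ell_l(\theta),\qquad \ell_l=-\log\big(\langle x_l,\hat y_l\rangle+\varepsilon\big).$$
Put $\mathcal L=\mathbb E\,\ell$ and $G=-\nabla\ell$. SGD performs the update
$$\theta(t+1)=\theta(t)+\eta\,\hat G,$$
where $\hat G$ averages $G$ over $N$ fresh prompts.

## 3 Theoretical Results

### 3.1 The Leap of a Prior

Write the Efron–Stein decomposition $\pi=\sum_{S\subseteq\mathtt{pa}}\pi_S$. Here $\pi_S$ depends only on $X_S$ and has mean zero in each coordinate of $S$. Let
$$\mathcal F=\{S\ne\emptyset:\ \mathbb E|\pi_S(X)|^2>0\},$$
where the expectation includes $\pi\sim\mathcal P$. We assume that $\mathcal F$ covers $\mathtt{pa}$, since any other coordinate has no effect on the label.

**Definition 3.1 (Leap).** The leap $k$ is the smallest integer $k\ge2$ for which $\mathtt{pa}$ is covered by sets $S_1,S_2,\dots\in\mathcal F$, each having at most $k$ elements outside its predecessors. The prior is a *pure interaction of order $k$* if $n=k$ and $\mathcal F=\{\mathtt{pa}\}$.

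An example of a pure interaction is the sum of the parents and a task-specific offset modulo $d$, observed with uniform noise. In that case every set of fewer than $k$ lags has zero modified $\chi^2$-mutual information.

### 3.2 Convergence Guarantee of SGD

**Theorem 3.2 (Learning from Pairs).** Suppose Assumption 2.1 holds, $L/g\ge M^\lambda$ and $N\ge M^\nu$, where
$$\nu>0,\qquad \lambda>\frac{k-2}{2},\qquad \nu+2\lambda>k-1 .$$
Choose any $\alpha>1/2$ and $\beta$ such that $\beta/\alpha$ is irrational and
$$(k-2)\alpha<\beta<\min\{\lambda,\ \lambda+\nu/2-\alpha\}.\tag{1}$$
This is possible for $\alpha$ close to $1/2$. Run SGD from $\theta(0)=M^{-\alpha}\mathbf 1$ with $\eta=M^\beta$ for any fixed number of steps $T\ge n\lceil\alpha/(\beta-(k-2)\alpha)\rceil$. Then, with probability $1-O(1/M)$,
$$\min_{i\in\mathtt{pa}}\theta_i(T)\ge M^c,\qquad |\theta_{\mathtt{pa}^c}(T)|\le 2M^{1/2-\alpha}.\tag{2}$$
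Moreover, any weights satisfying (2) give
$$\mathbb E|\hat y_l-\pi(X_l)|^2\le C\big(g/L'+e^{-M^c}\big)$$
at every position $l>L'$ of a fresh prompt of length $2L'\ge4g$.

The trained head thus matches exactly on the true parents, while the variance of the remaining score tends to zero. Taking $\nu$ small gives a total of $g\,M^{(k-1)/2+\kappa}$ training examples, for any $\kappa>0$.

**Corollary 3.3 (Markov Chains).** Consider symmetric $n$-gram chains, fix $\kappa>0$, and let $g=\lceil CM\log M\rceil$. Then (2) holds with probability $1-O(1/M)$ for $(L,N)=(M^{(k+1)/2+\kappa},M^\kappa)$, and also for $(L,N)=(M^{k/2+\kappa},M)$.

### 3.3 Sharpness of the Two Thresholds

In this subsection $g=1$, the prior is a pure interaction of order $k$, and $L\ge L_0$ for a large constant $L_0$. Call the initialization *oblivious* if $|\theta(0)|\le1$ and the parents are placed uniformly at random, independently of $\theta(0)$. The norm condition says that the initial scores have bounded variance.

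**Theorem 3.4 (Short Contexts Collapse).** Let $k\ge3$. Suppose $|\theta(0)|\le1$ and $|\theta_{\mathtt{pa}}(0)|\le cL^{-1/(k-2)}$. Then gradient descent on $\mathcal L$ with any $0<\eta\le cL$ satisfies
$$|\theta(t)|\le e^{-c\eta t/L},$$
and gradient flow satisfies $|\theta(t)|\le e^{-ct/L}$. An oblivious initialization meets the hypothesis with probability at least $1-CL^{2/(k-2)}/M$, which tends to one when $L=o(M^{(k-2)/2})$.

The limit $\theta=0$ is the unigram predictor. The step sizes of Theorem 3.2 satisfy $\eta=o(L)$, so both theorems concern the same range of step sizes.

For the next result we also consider the last-token loss $\ell_{2L}$, the type of loss analyzed by Chen et al. (2024). Let $P=L^2$ for the loss $\ell$ and $P=L$ for $\ell_{2L}$. Up to a constant, $P$ counts the query–key pairs used per prompt.

**Theorem 3.5 (Too Few Pairs).** Let $k\ge2$, $L\ge M^{(k-2)/2}$, $N\to\infty$ and $NP\le M^{k-1}$. Run SGD from an oblivious initialization with arbitrary scalar step sizes, which may depend on the current and past batches. Let $\tau$ be the first time that $|\theta(t)|>1$. For every fixed $T$,
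$$\max_{t\le\min(T,\tau)}\ \frac{|\theta_{\mathtt{pa}}(t)|}{\max\{1,|\theta(t)|\}}=O_{\mathbb P}(M^{-1/2}).$$

So SGD either stays in the unit ball with negligible parent weights, or leaves it in a direction no better aligned with the parents than a random one. Under Theorem 3.2, the same ratio is $1-o(1)$ at time $\tau$. Theorem 3.5 makes no claim after $\tau$.

### 3.4 Further Discussions

**Samples and Computation.** For $g=1$ at the threshold, training costs $O(NL^2M)=M^{k+o(1)}$ operations. This agrees with the statistical query complexity found by Joshi et al. (2024). Attention does the same amount of work on quadratically fewer examples. The thresholds describe gradient training of this head and are not information-theoretic, since exhaustive search needs only logarithmically many examples.

**Scope.** The copier is frozen, the windows are uniform, and Theorem 3.2 uses large steps. Our lower bounds concern independent examples. We do not claim that the factor $g$ is necessary for Markov chains.

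## 4 Proof Sketch

### 4.1 Attention as a Noise Operator

Define
$$\rho_i=\frac{e^{\theta_i}-1}{e^{\theta_i}+d-1},\qquad \chi_i=d\,\mathbb 1\{X_i=Z_i\}-1,\qquad K(X,Z)=\prod_{i=1}^M(1+\rho_i\chi_i).$$
Then $\sigma_{lj}\propto K(X_l,X_j)$, and $K$ has mean one in each argument. With an infinite context the head would output
$$y(X)=\mathbb E_Z[K(X,Z)\pi(Z)]=\sum_S\rho^S\pi_S(X),$$
whose entries are at least $\gamma$. The corresponding negative gradient is
$$\bar G_i^\pi=\mathbb E_X\langle\pi/y,\partial_iy\rangle,\qquad \bar G_i=\mathbb E_\pi\bar G_i^\pi .$$
With $\rho_i'=d\rho_i/d\theta_i$, set
$$m_i=\rho_i'\sum_{S\in\mathcal F,\ S\ni i}|\rho^{S\setminus i}|,\qquad \delta=\sqrt{g/L}.$$
Both $|\partial_iy|$ and $|\bar G^\pi_i|$ are at most $Cm_i$, and $m_i=0$ for non-parents.

### 4.2 Signal, Bias and Noise

For a pure interaction with $g=1$ and small positive weights, the estimates in Appendix B amount to the following, with constants omitted:
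$$\hat G_i\ \approx\ \underbrace{m_i}_{\text{signal}}\ -\ \underbrace{\theta_i/L}_{\text{bias}}\ \pm\ \underbrace{1/(L\sqrt N)}_{\text{noise}}.$$

The noise would ordinarily be $1/\sqrt{NL}$. It is smaller because both first-order projections of the gradient, onto one query and onto one key, are no larger than the signal. The bias arises because unequal attention weights increase the variance of the in-context estimate.

Keeping the scores bounded limits a uniform initialization to $\theta_i\approx M^{-1/2}$, where $m_i\approx M^{-(k-1)/2}$. The signal then exceeds the bias when $L\gg M^{(k-2)/2}$, and it exceeds the noise when $NL^2\gg M^{k-1}$.

### 4.3 Dynamics of the Exponents

For a general prior, we control the sign of the cross-entropy gradient when each parent weight is very small or very large. Large steps keep the iterates in this region. We show that $\theta_i(t)\asymp M^{e_i(t)}$, where the exponents follow a max-plus recursion. Irrationality of $\beta/\alpha$ keeps them away from zero, and the definition of the leap makes them all positive after finitely many steps.

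## 5 Conclusion and Future Work

A softmax head can find interacting parents with one weight per lag. Context length determines whether it escapes the unigram predictor, and the number of attended pairs determines whether the signal exceeds the noise. Three questions remain open: how to treat nonuniform chains, how to train the copier jointly at these rates, and how both thresholds fall as the FFN degree grows.

## References

- Abbe, Boix-Adserà and Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT.
- Aharonov, Ben-Or, Impagliazzo and Nisan (1996). Limitations of noisy reversible computation. arXiv:quant-ph/9611028.
- Burkholder (1973). Distribution function inequalities for martingales. Annals of Probability.
- Chen, Sheen, Wang and Yang (2024). Unveiling induction heads: provable training dynamics and feature learning in transformers. arXiv:2409.10559.
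- Damian, Lee and Bruna (2025). The generative leap. arXiv:2506.05500.
- Dandi, Krzakala, Loureiro, Pesce and Stephan (2024). How two-layer neural networks learn, one (giant) step at a time. JMLR.
- D'Angelo, Yüksel, Narashiman and Flammarion (2026). Induction heads interpolate n-grams. arXiv:2607.02800.
- Edelman, Edelman, Goel, Malach and Tsilivis (2024). The evolution of statistical induction heads. arXiv:2402.11004.
- Ekbote et al. (2025). What one cannot, two can. arXiv:2508.07208.
- Goldberger, Roweis, Hinton and Salakhutdinov (2004). Neighbourhood components analysis. NeurIPS.
- Hoeffding (1948). A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics.
- Joshi, Misiakiewicz and Srebro (2024). On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS.
- Kou, Chen, Gu and Kakade (2024). Matching the statistical query lower bound for k-sparse parity problems with sign stochastic gradient descent. NeurIPS.
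- Liu and Ruan (2020). A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215.
- Musat et al. (2025). On the emergence of induction heads for in-context learning. arXiv:2511.01033.
- Nichani, Damian and Lee (2024). How transformers learn causal structure with gradient descent. ICML.
- Olsson et al. (2022). In-context learning and induction heads. arXiv:2209.11895.
- Varre, Yüce and Flammarion (2025). Learning in-context n-grams with transformers: sub-n-grams are near-stationary points. arXiv:2508.12837.
- Zhu, Davis, Drusvyatskiy and Fazel (2025). Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.

## Organization of the Appendix

Appendix A proves the theorems, using the notation of §4.1. Appendix B proves the auxiliary lemmas and does not depend on Appendix A.

## A Analysis of the Training Dynamics

### A.1 Proofs of Theorem 3.2 and Corollary 3.3

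**Proof Strategy.** We define a deterministic recursion for the exponents, show that SGD follows it, and show that it makes every parent weight large.

**The Recursion.** For $i\in\mathtt{pa}$ put $e_i(0)=-\alpha$. If $e_i(t)>0$, put $e_i(t+1)=e_i(t)$. Otherwise put
$$e_i(t+1)=\max\{e_i(t),\ \beta+f_i(t)\},\qquad f_i(t)=\max_{S\in\mathcal F,\,S\ni i}\ \sum_{j\in S\setminus i}\min\{e_j(t),0\}.$$
By induction, each exponent equals $u\beta-v\alpha$ for nonnegative integers $u,v$ that are not both zero. Hence no exponent is zero.

**SGD Follows the Recursion.** We claim that for each fixed $t$, with probability $1-O(1/M)$,
$$\theta_i(t)\asymp M^{e_i(t)}\ \ (i\in\mathtt{pa}),\qquad \theta_i(t)=(1+o(1))M^{-\alpha}\ \ \text{uniformly in } i\notin\mathtt{pa}.\tag{3}$$
This holds at $t=0$. Assume it at time $t$, so that $|\theta_{\mathtt{pa}^c}|\le1$ for large $M$.

Fix a small $\kappa>0$. Apply Lemma B.1(c) with $p=2/\kappa$, followed by Markov's inequality and a union bound. With probability $1-O(1/M)$,
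$$|\hat G_i-\mathbb EG_i|\le M^\kappa(m_i+\delta^2)/\sqrt N\quad\text{for all } i.$$
Since $\delta^2\le M^{-\lambda}$, condition (1) lets us take $\kappa$ so small that
$$M^\kappa/\sqrt N=o(1),\qquad \eta\delta^{2-\kappa}=o(1),\qquad \eta M^\kappa\delta^2/\sqrt N=o(M^{-\alpha}).$$

Suppose $i$ is a non-parent, or a parent with $e_i(t)<0$. Then $cM^{-\alpha}\le\theta_i\le1$, and Lemma B.2 gives
$$\theta_i(t+1)=(1+o(1))\,\theta_i(t)+\eta\bar G_i+o(\eta m_i).$$
For a non-parent the last two terms vanish. For a parent, every parent weight tends to $0$ or $\infty$ by (3), so Lemma B.3 applies. It gives $\bar G_i\asymp m_i\asymp M^{f_i(t)}$, and therefore $\theta_i(t+1)\asymp M^{e_i(t+1)}$.

Suppose instead that $e_i(t)>0$. Then $m_i\le Ce^{-\theta_i}$ is smaller than every power of $1/M$. Lemma B.1(c) gives $\eta|\hat G_i|\le C\eta(m_i+\delta^2)=o(1)$. This proves (3) at time $t+1$.

**Convergence.** Put $\Delta=\beta-(k-2)\alpha>0$. Take a cover $S_1,S_2,\dots$ as in Definition 3.1, with at most $n$ sets. Suppose the exponents on $S_1,\dots,S_{q-1}$ are positive and $e=\min_{j\in S_q}e_j(t)<0$.

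At most $k$ exponents on $S_q$ are negative. After one step, each of these is at least
$$\beta+(k-1)e\ge e+\Delta,$$
because $e\ge-\alpha$. After $\lceil\alpha/\Delta\rceil$ steps, all exponents on $S_q$ are therefore nonnegative, and hence positive. Repeating this for each set proves (2).

Under (2) we have $|y-\pi|\le Ce^{-M^c}$. Lemma B.1(a), applied at length $L'$, gives the prediction bound. ∎

For Corollary 3.3, apply Lemma B.5 with $\omega=1/(NM)$. The joint law of the $TN$ training prompts is within $O(1/M)$ of a law satisfying Assumption 2.1. Theorem 3.2 applies with $(\lambda,\nu)=((k-1+\kappa)/2,\kappa)$ and $((k-2+\kappa)/2,1)$, respectively. ∎

### A.2 Proof of Theorem 3.4

Let $s=|\theta_{\mathtt{pa}}|$, and take $c_0,C_0$ from Lemma B.4. If $|\theta|\le1$ and $\eta\le L/C_0$, one step produces $\theta^+$ with
$$|\theta^+_{\mathtt{pa}}|\le\Big(1-\frac{c_0\eta}{L}+C\eta s^{k-2}\Big)s,\qquad |\theta^+_{\mathtt{pa}^c}|\le\Big(1-\frac{c_0\eta}{L}+C\eta s^{k}\Big)|\theta_{\mathtt{pa}^c}|.$$
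When $s^{k-2}\le c_0/(2CL)$, both factors are at most $1-c_0\eta/(2L)$. The hypotheses are then preserved and the norm contracts. For gradient flow, the same estimates bound the logarithmic derivative of both norms by $-c_0/(2L)$.

An oblivious initialization has $\mathbb E|\theta_{\mathtt{pa}}(0)|^2\le k/M$. Markov's inequality gives the stated probability. ∎

### A.3 Proof of Theorem 3.5

Fix $|\theta|\le1$ and put $s=(NP)^{-1/2}$. Here $G$ denotes the negative gradient of whichever loss is used. In both cases Lemma B.1(c) gives
$$\|G_i\|_3\le C(m_i+P^{-1/2}).\tag{4}$$

**Lower Bound on the Noise.** Let $i$ be a non-parent, and first set $\theta_i=0$. By (5) below,
$$-\partial_i\ell_l=\sum_{j<l}(\sigma'_{lj}-\sigma_{lj})(b_{lj,i}-1/d).$$
The weights are independent of the $i$-th coordinates of all windows. The variables $b_{lj,i}-1/d$ for $j<l$ are centered and pairwise orthogonal, with variance $(d-1)/d^2$.

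Put $\hat q=\langle x_l,\hat y_l\rangle$. The masses that $\sigma'$ and $\sigma$ give to keys labelled $x_l$ differ by $\hat q(1-\hat q)/(\hat q+\varepsilon)$. By Lemma B.1(a), $\hat q\in[\gamma/2,1-\gamma/2]$ with probability at least $1/2$. Cauchy–Schwarz then gives $\mathbb E\sum_j(\sigma'_{lj}-\sigma_{lj})^2\ge c/L$. Thus $\mathrm{Var}(G_i)\ge c/P$ at $\theta_i=0$, for either loss.

Now view $G_i$ as an $L^2$-valued function of $\theta_i\in[-1,1]$. Apply (F3) with $h=M^{-1/4}$ and $r=2k$, using (4), (F1) and $P\le M^{k-1}$. The derivative has norm at most $CM^{1/4}P^{-1/2}$. Hence $\mathrm{Var}(G_i)\ge c/P$ whenever $|\theta_i|\le2M^{-1/2}$, which holds for at least $M/2$ non-parents.

For each of these, (4) and the Berry–Esseen theorem give
$$\mathbb P(|\hat G_i|\le us)\le C(u+N^{-1/2})\quad\text{for all }u>0.$$
Apply Markov's inequality to the number of such small coordinates. It follows that $|\hat G|\ge us\sqrt M/2$ with probability at least $1-C(u+N^{-1/2})$.

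**Upper Bound on the Parents.** Suppose $|\theta_{\mathtt{pa}}|\le RM^{-1/2}$. The hypotheses give $M^{-1/2}/L\le M^{-(k-1)/2}\le s$. For a parent $i$, Lemma B.4 then gives $|\mathbb E\hat G_i|\le C_Rs$. By (4), the standard deviation of $\hat G_i$ is also at most $C_Rs$. Consequently
$$|\hat G_{\mathtt{pa}}|/|\hat G|=O_{\mathbb P}(M^{-1/2}),$$
uniformly over such $\theta$.

**Induction.** For $t<\tau$, the update is parallel to $\hat G$ and has norm at most $1+|\theta(t+1)|$. So if $|\theta_{\mathtt{pa}}(t)|=O_{\mathbb P}(M^{-1/2})$, then
$$|\theta_{\mathtt{pa}}(t+1)|\le O_{\mathbb P}(M^{-1/2})\,\big(1+|\theta(t+1)|\big).$$
The premise holds at $t=0$ by obliviousness. Induction over the finitely many steps completes the proof. ∎

## B Auxiliary Lemmas and Their Proofs

### B.1 Useful Inequalities

**(F1) Bounded derivatives.** Each coordinate of $\log(\hat y_l+\varepsilon)$ is a difference of two log-partition functions of $\{0,1\}$-valued statistics. Its partial derivatives of order $r\ge1$ are differences of cumulants, and so are bounded by $C_r$. In particular,
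$$-\partial_i\ell_l=\sum_j(\sigma'_{lj}-\sigma_{lj})\,b_{lj,i},\qquad \sigma'_{lj}=\sigma_{lj}\,\frac{\langle x_l,x_j\rangle+\varepsilon}{\langle x_l,\hat y_l\rangle+\varepsilon}.\tag{5}$$
The derivatives of $\log y$ are also bounded, because $y\ge\gamma$.

**(F2) Vanishing.** Let $\phi$ be smooth on a box containing the origin, and suppose it vanishes whenever $t_j=0$ for some $j\in J$. Repeated integration gives $|\phi(t)|\le\prod_{j\in J}|t_j|\cdot\sup|\partial^J\phi|$.

**(F3) Interpolation.** Let $\phi$ be smooth on a cube $[-1,1]^q$ of fixed dimension, with values in a Hilbert space. For $|J|<r$ and $0<h\le1$,
$$\sup|\partial^J\phi|\le C\Big(h^{-|J|}\sup|\phi|+h^{r-|J|}\max_{|I|=r}\sup|\partial^I\phi|\Big).$$
This Landau–Kolmogorov inequality follows from Taylor's theorem on a subcube of side $h$ and the equivalence of norms on polynomials of degree below $r$.

**(F4) Averaging.** Martingale differences satisfy $\|\sum U_j\|_p\le C_p(\sum\|U_j\|_p^2)^{1/2}$ for $p\ge2$ (Burkholder, 1973). Suppose $(U_j)$ is adapted to a filtration $(\mathcal G_j)$, is indexed by at least $L/2$ consecutive integers, and satisfies $\mathbb E[U_j\mid\mathcal G_{j-g}]=0$. Splitting into residue classes modulo $g$ gives
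$$\|\operatorname{avg}_jU_j\|_p\le C_p\,\delta\max_j\|U_j\|_p.$$

**(F5) The kernel.** We have $|\rho_i|\asymp\min\{|\theta_i|,1\}$ and $\rho_i'\asymp e^{-|\theta_i|}$. Since $\chi_i$ is centered and bounded, $\mathbb E_ZK^p\le\exp(C_p\sum_i\rho_i^2)$. This is at most $C_p$ when $|\theta_{\mathtt{pa}^c}|\le2$. Also $\partial_iK=KD_i$, where
$$D_i=\mathbb 1\{X_i=Z_i\}-p_i,\qquad p_i=\frac{e^{\theta_i}}{e^{\theta_i}+d-1}.$$

### B.2 Approximation Errors for the Gradient

**Lemma B.1 (Pair Concentration).** Let $|\theta_{\mathtt{pa}^c}|\le2$, $p\ge2$, $i\in[M]$ and $L<l\le2L$.

(a) $\|\hat y_l-y(X_l)\|_p\le C\delta$ and $\|\partial_i\ell_l+\langle x_l,\partial_i\log y(X_l)\rangle\|_p\le C\delta$.

(b) $\|G_i-\bar G_i^\pi\|_p\le C(\delta m_i+\delta^2)$.

(c) $\|\partial_i\ell_l\|_p\le C(m_i+\delta)$, $\ \|G_i\|_p\le C(m_i+\delta^2)$, and $\|\hat G_i-\mathbb EG_i\|_p\le C(m_i+\delta^2)/\sqrt N$.

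*Proof.* Part (c) follows from (a), (b) and Burkholder's inequality over the independent prompts. For (a) and (b), condition on $\pi$.

*Step 1: Linearization.* Write $y=y(X_l)$ and $K=K(X_l,X_j)$. Define the following averages over $j\le l-g$:
$$a=\operatorname{avg}K-1,\quad u=\operatorname{avg}K(x_j-y),\quad v=\operatorname{avg}KD_i,\quad w=\operatorname{avg}KD_i(x_j-y).$$
Given $\xi_l$, their means are $0,0,0$ and $\partial_iy$. Apply (F4) with $\mathcal G_j=\sigma(\xi_l,\xi_1,\dots,\xi_j)$, together with (F5). Each of $a$, $u$, $v$ and $w-\partial_iy$ is then $O(\delta)$ in every $L^p$. Moreover,
$$\hat y_l=y+\frac{u}{1+a},\qquad \partial_i\hat y_l=\frac{w}{1+a}-\frac{uv}{(1+a)^2}.$$

Let $R_l=-\partial_i\ell_l-\langle x_l/y,w\rangle$. We claim that
$$|\hat y_l-y|\le C(|a|+|u|),\qquad |R_l|\le C(|a|+|u|+|v|+\varepsilon)(|a|+|u|+|w|).$$
If $|a|+|u|\le\gamma/4$, all denominators are bounded below and the claim follows from the two identities. Otherwise it follows from $|\hat y_l-y|\le2$ and $|\partial_i\ell_l|\le1$.

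Since $\varepsilon\le\delta$, Hölder's inequality gives $\|R_l\|_p\le C\delta(m_i+\delta)$, and (a) follows. We also obtain
$$G_i=\operatorname{avg}_l\operatorname{avg}_{j\le l-g}h(\xi_l,\xi_j)+\operatorname{avg}_lR_l,$$
where, for $\xi=(X,x)$ and $\xi'=(Z,z)$,
$$h(\xi,\xi')=\partial_iK(X,Z)\big(\langle x/y(X),z\rangle-1\big).$$

*Step 2: Both projections are small.* The projection onto the query is $h_1(\xi)=\mathbb E_{\xi'}h=\langle x/y,\partial_iy\rangle$, so $|h_1|\le Cm_i$. The projection onto the key is
$$h_2(\xi')=\mathbb E_\xi h=\rho_i'\,\Big\langle z,\ \mathbb E_X\Big[\chi_i\prod_{j\ne i}(1+\rho_j\chi_j)\,\frac{\pi(X)}{y(X)}\Big]\Big\rangle.$$
If $i$ is a non-parent, averaging over $X_i$ gives $h_2=0$.

If $i$ is a parent, the non-parent factors average to one. Let $y^{(i)}$ be $y$ with $\rho_i$ set to zero. Then $|y-y^{(i)}|\le C\sum_{S\in\mathcal F,S\ni i}|\rho^S|$, so replacing $y$ by $y^{(i)}$ changes $h_2$ by at most $Cm_i$.

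After this replacement, expand $\pi=\sum_S\pi_S$ in the numerator. Terms with $i\notin S$ vanish on averaging over $X_i$. For $S\ni i$, the expectation is a function of the other parents' $\rho_j\in[-1/(d-1),1]$. It has bounded derivatives, because $y^{(i)}\ge\gamma$ on this box. It vanishes if $\rho_j=0$ for some $j\in S\setminus i$, since $\pi_S$ is then the only factor depending on $X_j$. By (F2) it is $O(|\rho^{S\setminus i}|)$. Hence $|h_2|\le Cm_i$.

*Step 3: Averaging twice.* Use the decomposition of Hoeffding (1948),
$$h=\bar G_i^\pi+(h_1-\bar G_i^\pi)+(h_2-\bar G_i^\pi)+h_0.$$
Here $h_0$ has mean zero in each argument and $\|h_0\|_p\le C$. By (F4), the two middle terms contribute $O(\delta m_i)$.

For the last term, put $\psi_l=\operatorname{avg}_{j\le l-g}h_0(\xi_l,\xi_j)$. Then (F4) gives $\|\psi_l\|_p\le C\delta$. Also $\psi_l$ is a function of $\xi_1,\dots,\xi_l$ with conditional mean zero given $\xi_1,\dots,\xi_{l-g}$. A second application of (F4) gives $\|\operatorname{avg}_l\psi_l\|_p\le C\delta^2$, which proves (b). ∎

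Averaging over prompts does not reduce bias, so we need a finer bound on the mean.

**Lemma B.2 (Finite-Context Bias).** Let $0<\kappa\le1/2$, $|\theta_{\mathtt{pa}^c}|\le1$ and $|\theta_i|\le1$. Then
$$|\mathbb EG_i-\bar G_i|\le C\big(\delta^{1/2}m_i+\delta^{2-\kappa}|\theta_i|\big).$$

*Proof.* Let $f(t)$ be $\mathbb EG_i-\bar G_i$ with $\theta_i$ replaced by $t\in[-1,1]$. On this interval $m_i$ changes by at most a constant factor. Lemma B.1(b) gives $\sup|f|\le C(\delta m_i+\delta^2)$. Apply (F1) and (F3) with $h=\delta^\kappa$ and $r\ge1+2/\kappa$ to get
$$\sup|f'|\le C(\delta^{1-\kappa}m_i+\delta^{2-\kappa}).$$
It remains to show that $|f(0)|\le C\delta^{1/2}m_i$.

Given $\pi$, each query is independent of its keys. Therefore $f=\sum_{S\in\mathcal F\cup\{\emptyset\}}\partial_i\Phi_S$, where
$$\Phi_S=\operatorname{avg}_l\mathbb E\big\langle\pi_S(X_l),\ \log(\hat y_l+\varepsilon)-\log y(X_l)\big\rangle.$$

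Suppose $i\notin S$ and $\theta_i=0$. Then $\pi_S$, $\hat y_l$ and $y$ do not depend on $X_{l,i}$, while $\partial_i\hat y_l$ and $\partial_iy$ average to zero over $X_{l,i}$. Hence $\partial_i\Phi_S=0$.

Suppose $i\in S$, and let $J=\{j\in S\setminus i:|\theta_j|\le1\}$. View $\phi=\partial_i\Phi_S$ as a function of $\theta_J\in[-1,1]^J$. Every label has conditional probability at least $\gamma$, so Lemma B.1(a) gives $\sup|\phi|\le C\delta$. Then (F3), with $h=\delta^{1/(2n)}$ and $r=2n$, gives $\sup|\partial^J\phi|\le C\delta^{1/2}$.

If $\theta_j=0$ for some $j\in J$, averaging over $X_{l,j}$ shows that $\phi=0$. By (F2) and (F5),
$$|\phi|\le C\delta^{1/2}\prod_{j\in J}|\theta_j|\le C\delta^{1/2}|\rho^{S\setminus i}|.$$
Summing over $S$ completes the proof. ∎

### B.3 Signal and Drift

**Lemma B.3 (Positive Signal).** There is $c>0$ with the following property. Let $A\subseteq\mathtt{pa}$, and suppose $\theta_j\ge1/c$ on $A$ and $0\le\theta_j\le c$ on $\mathtt{pa}\setminus A$. Then $\bar G_i\ge cm_i$ for every $i\in\mathtt{pa}\setminus A$.

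*Proof.* Group the sets $S\in\mathcal F$ according to $B=S\setminus A$. This gives
$$\bar G_i=\rho_i'\sum_{B\ni i}\rho^{B\setminus i}\,\Gamma_B(\rho),\qquad \Gamma_B(\rho)=\sum_{S\in\mathcal F:\,S\setminus A=B}\rho^{S\cap A}\,\mathbb E\langle\pi_S,\pi/y\rangle,$$
where $B$ ranges over the sets that occur.

At $\rho_{\mathtt{pa}}=\mathbf 1_A$ we have $y=\mathbb E_X[\pi\mid X_A]$. For fixed $X_A$, the function $\tilde\pi_B=\sum_{S\setminus A=B}\pi_S$ is the Efron–Stein component of $\pi$ on $B$. Orthogonality gives
$$\Gamma_B(\mathbf 1_A)=\mathbb E\langle\tilde\pi_B,\tilde\pi_B/y\rangle\ge\sum_{S\setminus A=B}\mathbb E|\pi_S|^2>0.$$
There are finitely many pairs $(A,B)$, so by continuity $\Gamma_B\ge c$ near $\mathbf 1_A$. The claim follows because $\rho^{B\setminus i}\ge\rho^{S\setminus i}\ge0$. ∎

**Lemma B.4 (Drift Toward the Unigram Predictor).** In the setting of §3.3, let $|\theta|\le1$. For either loss,
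$$\partial_i\mathcal L=\frac{c_i(\theta)}{L}\,\theta_i+r_i,\qquad 0<c_0\le c_i(\theta)\le C_0.$$
Here $|r_i|\le C\prod_{j\in\mathtt{pa}\setminus i}|\theta_j|$ for parents, and $|r_i|\le C|\theta_i|\prod_{j\in\mathtt{pa}}|\theta_j|$ for non-parents.

*Proof.* It suffices to treat one query $l$. Let $\mathcal L_0$ be its expected loss when labels are drawn from $\pi_\emptyset$, independently of the windows. Put $r_i=\partial_i(\mathcal L-\mathcal L_0)$.

If $\theta_j=0$ for a parent $j$, the loss ignores coordinate $j$ of every window. With that coordinate deleted, the two prompt laws coincide, so $\mathcal L=\mathcal L_0$. At $\theta_i=0$, averaging (5) over $X_{l,i}$ shows that $\partial_i\mathcal L_0=0$ for every $i$, and that $\partial_i\mathcal L=0$ for non-parents. The bounds on $r_i$ now follow from (F1) and (F2).

Let $f(t)=\partial_i\mathcal L_0$ at $\theta_i=t\in[-1,1]$. Let $\bar D$ and $\bar D'$ be the averages of $D_i(X_l,X_j)$ under $\sigma$ and $\sigma'$. Then $f=\mathbb E[\bar D-\bar D']$. Its derivative is the expected difference between the variances of $b_{lj,i}$ under $\sigma$ and $\sigma'$. The first variance equals $p_i(1-p_i)+(1-2p_i)\bar D-\bar D^2$, and the second is analogous. Hence
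$$f'=(1-2p_i)f+\mathbb E(\bar D')^2-\mathbb E\bar D^2,\qquad f(0)=0.\tag{6}$$

Condition on $\pi$ and $\xi_l$. Put $q=\langle x_l,\pi_\emptyset\rangle\in[\gamma,1-\gamma]$ and $\zeta_j=(\langle x_l,x_j\rangle+\varepsilon)/(q+\varepsilon)$. The $\zeta_j$ have mean one and are independent of the windows. We have the identity
$$\bar D'=\operatorname{avg}_j(K\zeta_jD_i)-\bar D'\big(\operatorname{avg}_j(K\zeta_j)-1\big).$$
Since $|\bar D'|\le1$, it first gives $\|\bar D'\|_4\le CL^{-1/2}$. The last term is therefore $O(1/L)$ in $L^2$, and
$$\mathbb E(\bar D')^2=\frac{\mathbb E[K^2D_i^2]\ \mathbb E\zeta_1^2}{l-1}+O(L^{-3/2}).$$
The same formula holds for $\bar D$ with $\zeta_1=1$.

Now $\mathbb E\zeta_1^2-1=q(1-q)/(q+\varepsilon)^2\asymp1$. Also $(2p_i(1-p_i))^2\le\mathbb E[K^2D_i^2]\le C$, by Jensen's inequality and (F5). So the forcing term in (6) lies between $c/L$ and $C/L$ when $L\ge L_0$. Solving the linear equation gives $f(t)/t\asymp1/L$. ∎

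### B.4 Mixing of Symmetric Chains

The entropy argument below is in the spirit of Aharonov et al. (1996).

**Lemma B.5.** Let $0<\omega<1$ and $CM\log(2ML/\omega)\le g\le L/2$. A prompt from a symmetric $n$-gram chain is within total variation $\omega$ of a prompt satisfying Assumption 2.1.

*Proof.* Fix $\pi$ and start the chain from any window. Let $H$ denote Shannon entropy, let $V_l=(x_{l-1},\dots,x_{l-M+1})$, and put
$$E_l=M\log d-H(X_l),\qquad B_l=\log d-H(x_{l-M}\mid V_l).$$

Stationarity of the uniform law means that, for each value of $V_l$, the channel $x_{l-M}\mapsto x_l$ is doubly stochastic. Its entries are at least $\gamma$, so it is a mixture of uniform resampling, with weight $d\gamma$, and another doubly stochastic channel. Concavity of entropy gives $\log d-H(x_l\mid V_l)\le(1-d\gamma)B_l$. Therefore
$$E_{l+1}\le E_l-d\gamma B_l.$$
By the chain rule, and because conditioning reduces entropy,
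$$E_l=\sum_{s=0}^{M-1}\big[\log d-H(x_{l-M+s}\mid x_{l-M+s+1},\dots,x_{l-1})\big]\le\sum_{s=0}^{M-1}B_{l+s}.$$
Thus $E_{l+M}\le(1-d\gamma)E_l$. Put $\omega'=\omega/(4L)$. By Pinsker's inequality, after $t_0=\lfloor g/2\rfloor\ge M$ steps the window is within $\omega'$ of uniform, from every start.

Return to the stationary chain. The windows $X_1,X_{1+t_0},X_{1+2t_0},\dots$ spanning the prompt are jointly within $2L\omega'$ of independent uniform windows. Given these windows, the chain consists of independent bridges. Each $\xi_l$ is a function of $(X_l,X_{l+1})$, and hence of one bridge.

Replace these windows by independent uniform ones and keep the bridge laws. The bridges are well defined because all $t_0$-step transition probabilities are positive. Now $\xi_l$ is independent of $(\xi_j)_{j\le l-2t_0}$, and its law is within $\omega'$ of $\mu^\pi$.

Finally, apply a maximal coupling to each $\xi_l$, with independent randomness, to make its law exactly $\mu^\pi$. This preserves the independence property and changes the prompt with probability at most $2L\omega'$. The total distance is at most $\omega$. ∎
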